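# Overparameterization Is Necessary under Long-Tailed Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal test error for a long-tailed mixture of spherical Gaussians in high dimension, and the size of the model needed to reach it. At the separation where rare subpopulations become learnable, a subpopulation can be predicted exactly when it has at least $k$ training examples, for an explicit $k$. Given $n$ examples, mixture discriminant analysis can interpolate them and attain the optimal error with $n^{m+\eta}$ components, where $m\in(1,2)$ is explicit and $\eta>0$ is arbitrary. With $n^{m-\eta}$ components no training algorithm attains it, even when the data come from only $n/2$ Gaussians. The same exponent gives the necessary and sufficient width of a two-layer network under the square loss, with no bound on the weights. The exponent can be arbitrarily close to 2.

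## 1 Introduction

Two classical rules say how large a model should be. It should be able to represent the source of the data, and if it must also fit the sample exactly, then one unit per example is enough. Models used in practice are often far larger than fitting the sample requires [1]. The theory of **benign overfitting** explains why the excess can be harmless [2, 3]. We ask whether it can be necessary.

Feldman's **long-tail theory** [4] shows that fitting rare examples is necessary when the data consist of many infrequent subpopulations. Bolatov et al. [5] carried this idea to Gaussian mixtures. For three collinear Gaussians, they proved a gap between linear discriminant analysis and mixture discriminant analysis (MDA) with the correct number of components. They also observed that MDA with redundant components can overfit benignly, and asked for a theory of such overparameterized learners.

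The closest necessity results stop at the size of the sample. Brown et al. [6] proved that accurate learning can require storing $\Omega(nd)$ bits about $n$ examples in dimension $d$. Feldman, Kornowski and Lyu [7] extended such bounds to Gaussian clusters. Cheng, Duchi and Kuditipudi [8] showed that optimal linear regression can require near-interpolation. Bubeck and Sellke [9] showed that *smooth* interpolation requires about $nd$ parameters. Each of these requirements can be met with one $d$-dimensional vector per training example.

In this paper we show that test accuracy alone can require polynomially more. Here is an instance of the main theorem. The data come from $n/2$ equally likely Gaussians, and MDA with the true centers makes almost no errors. The best error achievable from $n$ examples tends to 20.3%, and an interpolating MDA with $n^{1.31}$ components achieves it. Yet every algorithm that returns at most $n^{1.29}$ components has limiting error at least 33.8%, whatever its running time.

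It is known that optimal learners may have to leave the class that contains the truth [10]. To our knowledge, this is the first result showing that a well-specified Gaussian mixture forces a number of components or hidden units polynomially larger than the sample size. We also find the exact exponent.

## 2 Data Generating Model

**Motivating Example.** The following informal calculation explains the effect. Call two examples *similar* if their inner product is as large as is typical within a subpopulation. Suppose that unrelated examples are similar with probability $n^{-\beta}$, where $2/3<\beta<1$. The sample then contains about $n^{2-\beta}$ accidental similar pairs. The true pairs, which come from subpopulations seen twice, are lost among them.

A test point, however, is similar to both members of an unrelated pair with probability only $n^{-2\beta}$. Since $n^{2-\beta}n^{-2\beta}\to0$, the test point picks out its own pair. A learner can therefore predict these subpopulations by giving a component to *every* similar pair. The main work is to prove that no other use of fewer components succeeds.

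**Notation.** We write $\gamma=\mathcal N(0,I_d)$, and $\Phi$ for the standard normal c.d.f. Norms of functions are taken in Gaussian $L^2$. Asymptotics are in $n$, and $c>0$ is a constant that may change from line to line. An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-c})$. A quantity is *negligible* if it is $n^{-\omega(1)}$. Constants never depend on the learner.

**The Model.** Fix frequencies $\pi=(\pi_j)_{j\ge1}$, which may depend on $n$. Subpopulation $j$ has a center $\mu_j\sim\mathcal N(0,\rho I_d)$ and a uniform label $\zeta_j\in\{\pm1\}$, all drawn independently. An example is
$$J\sim\pi,\qquad X\sim\mathcal N(\mu_J,(1-\rho)I_d),\qquad Y=\zeta_J .$$
The learner receives $n$ examples $S=\{(x_i,y_i)\}_{i=1}^n$, independent given the centers and labels. It may know $\pi$ and $\rho$. As in [5], it does not see the subpopulation indices. The prior on centers is that of [7].

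Let $E_\ell$ be the event that the subpopulation of the test example $(X,Y)$ occurs exactly $\ell$ times in $S$. Its probability is
$$p_\ell=\sum_j\pi_j\binom n\ell\pi_j^\ell(1-\pi_j)^{n-\ell}.$$
Throughout, we assume
$$d\ge n^{1+\alpha},\qquad \rho^2d=2\beta\ln n,\qquad p_0\ge n^{-o(1)},\tag{1}$$
where $\alpha>0$ and $\beta\in(0,1)$ are fixed and $2/\beta$ is not an integer.

The second condition makes the squared distances between centers of order $\sqrt{d\ln n}$. This is the scale used in [6]. It is also the scale at which clusters of constant size become recoverable, as shown up to constant factors by Even, Giraud and Verzelen [11].

The third condition says that the tail is long, and it allows an arbitrary head. If a constant mass is spread uniformly over $\Theta(n)$ subpopulations, each $p_\ell$ is of constant order. For Zipf's law $\pi_j\propto1/j$, $j\le n$, each $p_\ell$ is $\Omega(1/\ln n)$.

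The results are expressed through
$$k=\Big\lfloor\frac2\beta\Big\rfloor,\qquad m=k-\beta\binom k2,\qquad R_q=\frac12\sum_{\ell<q}p_\ell .\tag{2}$$
Thus $k\ge2$ and $k\beta<2<(k+1)\beta$. Since $m=1+(k-1)(1-k\beta/2)$, we have $1<m<2k/(k+1)$. The quantity $R_q$ is the error of a rule that is right on subpopulations seen at least $q$ times and guesses on the others.

## 3 Classifiers

For $h:\mathbb R^d\to[-1,1]$ and $f:\mathbb R^d\to\mathbb R$, define
$$\operatorname{err}[h]=\tfrac12\,\mathbb E[1-Yh(X)],\qquad \operatorname{sq}[f]=\tfrac12\,\mathbb E(Y-f(X))^2 .$$
The expectations include the centers, the labels and the training sample. For $\pm1$-valued $h$, the first quantity is the misclassification probability. The best blind guess has value $1/2$ under either loss.

### 3.1 Unrestricted Classifiers

**Lemma 1.** *The output of any learning algorithm has $\operatorname{err}\ge R_k-O(n^{-c})$ and $\operatorname{sq}\ge R_k-O(n^{-c})$.*

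*Proof.* See Appendix A.2. ∎

### 3.2 Mixture Discriminant Analysis (MDA)

An **MDA** model [12] of size $M$ consists of $M$ labeled Gaussian components with arbitrary weights and centers and a common covariance. Up to a term shared by all components, the logarithm of each weighted density is an affine *score*. Every family of affine scores arises in this way.

The *max rule*, used in [5], returns the label of the component with the highest score, with ties broken by index. The *posterior rule* returns the posterior mean of the label, so its error is the average posterior probability of the wrong label.

Both are examples of a *cell model* of size $M$, by which we mean a function
$$h=\sum_{a=1}^M h_a\chi_a,\qquad h_a\in[-1,1],\quad \chi_a\ge0\text{ log-concave},\quad \sum_a\chi_a=1 .$$
For the max rule the $\chi_a$ are indicators of convex sets. For the posterior rule they are softmax functions of affine scores. Nearest-prototype rules and oblique decision trees with $M$ leaves are also cell models.

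**Lemma 2.** *Fix $\eta>0$. If a learning algorithm always returns a cell model $h$ of size at most $n^{m-\eta}$, then $\operatorname{err}[h]\ge R_{k+1}-O(n^{-c})$.*

*Proof.* See Appendix A.3. ∎

### 3.3 Two-Layer Networks

A **two-layer network** of size $M$ is a function $f(x)=\sum_{a=1}^M\sigma_a(\langle w_a,x\rangle)$. Each $\sigma_a$ is any measurable function of at most exponential growth. It may be learned from the data, and it absorbs the bias and the output weight.

**Lemma 3.** *Fix $\eta>0$. If a learning algorithm always returns a two-layer network $f$ of size at most $n^{m-\eta}$, then $\operatorname{sq}[f]\ge R_{k+1}-O(n^{-c})$.*

*Proof.* See Appendix A.4. ∎

The weights are unbounded, so the units may cancel one another to any precision. The proof therefore works with the dimension of a space of polynomials that they generate.

### 3.4 Classifiers with Redundant Components

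The matching learner first thins out frequent subpopulations. It then joins similar examples with equal labels and places components on the cliques of the resulting graph. It needs to know $\beta$, but not $\pi$.

**Lemma 4.** *Fix $\eta>0$ and $q\in\{k,k+1\}$. An algorithm using $\operatorname{poly}(n,d)$ real operations returns an MDA model $h$ and a two-layer network $f$ with activation $\Phi$ such that:*

1. *their sizes are at most $n^{m+\eta}$ for large $n$ if $q=k$, and $O(n)$ if $q=k+1$;*
2. *$\operatorname{err}[h]\le R_q+O(n^{-c})$ under either rule, and $\operatorname{sq}[f]\le R_q+O(n^{-c})$;*
3. *w.h.p. the max rule and the network both output exactly $y_i$ at every $x_i$.*

*Proof.* See Appendix A.5. ∎

## 4 Performance Gap between Small and Overparameterized Models

**Theorem 1.** *Assume (1) and fix $\kappa>1$. Let $\operatorname{opt}(\kappa)$ be the infimum of the test loss over all learning algorithms whose output has size at most $n^\kappa$, in any one of the following settings:*

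- *MDA with either rule, under $\operatorname{err}$;*
- *cell models, under $\operatorname{err}$;*
- *two-layer networks, under $\operatorname{sq}$.*

*Then*
$$\operatorname{opt}(\kappa)=\begin{cases}R_k+\tfrac12p_k+O(n^{-c})&\text{if }1<\kappa<m,\\[2pt] R_k+O(n^{-c})&\text{if }\kappa>m.\end{cases}$$
*The second value is optimal among all learning algorithms. Both values are attained in polynomial time by models that interpolate the sample w.h.p. (for the posterior rule, in sign).*

*Proof.* We have $R_{k+1}=R_k+p_k/2$. For $\kappa<m$, combine Lemmas 2 and 3 with Lemma 4 for $q=k+1$. For $\kappa>m$, combine Lemma 1 with Lemma 4 for $q=k$. ∎

The best achievable error is therefore flat from size $O(n)$ up to size $n^{m-\eta}$, and then it drops. The drop comes from the subpopulations seen exactly $k$ times. Below the threshold no model in these classes predicts them better than a coin. Above it they are predicted almost perfectly.

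The example in the Introduction has $\pi$ uniform on $n/2$ subpopulations and $\beta=0.7$. There $k=2$, $m=1.3$, $R_2\to\frac32e^{-2}$ and $R_3\to\frac52e^{-2}$. More generally, take $\pi$ uniform on $n/k$ subpopulations and $\beta$ just above $2/(k+1)$. The gap is a positive constant and $m$ is close to $2k/(k+1)$. Hence, *for every $\eta>0$, there are mixtures of fewer than $n$ Gaussians whose optimal learning requires $n^{2-\eta}$ components.*

**Implications for Pruning.** All but $O(n)$ units of our optimal network belong to accidental cliques, which mix different subpopulations. If these units are deleted, the bound on the test loss in Appendix A.5 holds unchanged. So the network contains an equally accurate subnetwork of size $O(n)$. By Lemma 3, no pruning or distillation method that uses only $S$ can find it, or any other two-layer network of comparable size and accuracy.

## 5 Discussion on Benign Overfitting

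The models in Lemma 4 have zero training error and a test error that is positive but optimal. Their overfitting is benign in the sense sought in [5], on a mixture whose tail has many subpopulations. Interpolation is achieved by $n$ narrow spikes, as in the "simple plus spiky" decomposition of [2]. The spikes account for a vanishing fraction of the model.

The rest of the model has a different purpose. In Feldman's theory, a learner keeps useless *examples* because it cannot tell them from useful ones. Here it keeps useless *groups of examples* for the same reason, and there are more groups than examples.

The results have several limits.

- They are averages over random centers, and they concern the critical separation in (1).
- They count components and units, not bits. The optimal predictor is, after all, computable from the sample.
- The lower bounds do not cover deep networks, unequal covariances, or the misclassification rate obtained by taking the sign of a network or of the posterior rule.
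- The upper bound uses an explicit algorithm. We do not claim that EM or gradient descent finds such a model.

## 6 Conclusion

For long-tailed Gaussian mixtures we have found the optimal test error and the exact exponent of the model size that it requires. This size is polynomially larger than the number of training examples, even when the number of true components is smaller. It remains open how much of the cost depth can remove, and whether standard training makes use of the extra components.

## References

[1] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

[2] P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 2021.

[3] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.

[4] V. Feldman. Does learning require memorization? A short tale about a long tail. STOC, 2020.

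[5] A. Bolatov, M. Tezekbayev, I. Melnykov, A. Pak, V. Nikoulina, Z. Assylbekov. Long-tail theory under Gaussian mixtures. arXiv:2307.10736, 2023.

[6] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.

[7] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.

[8] C. Cheng, J. Duchi, R. Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. COLT, 2022.

[9] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[10] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[11] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

[12] T. Hastie, R. Tibshirani. Discriminant analysis by Gaussian mixtures. *JRSS B*, 1996.

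[13] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[14] J. Banks, C. Moore, N. Verzelen, R. Vershynin, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222, 2016.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 1997.

## A Proofs

Put $t=\rho\sqrt d=\sqrt{2\beta\ln n}$. We often use the bound $\Phi(-zt)\le n^{-\beta z^2}$ for $z>0$. Centers and labels are always integrated out, so examples from distinct subpopulations are independent, with law $\gamma\otimes\mathrm{Unif}\{\pm1\}$. In the lower bounds we may assume that the learner is deterministic, by conditioning on its randomness.

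### A.1 Two Gaussian estimates

Let $g_{ij}=\langle x_i,x_j\rangle/(\rho d)$ for $i\ne j$. Its mean is 1 within a subpopulation and 0 across subpopulations.

**Lemma 5.** *Consider a fixed number $r$ of examples with given subpopulation indices.*

*(a) For fixed $z>0$ and fixed $\lambda=(\lambda_{ij})_{i<j}\ne0$,*
$$\Pr\Big[\sum_{i<j}\lambda_{ij}(g_{ij}-\mathbb Eg_{ij})\ge z\Big]=O\big(n^{-\beta z^2/\|\lambda\|^2}\big).$$

*(b) Let $\Lambda$ be the density of $r$ labeled examples from one subpopulation with respect to $r$ independent examples. If the examples do come from one subpopulation, then $\Lambda\le n^{\beta\binom r2+\delta}$ w.h.p., for each fixed $\delta>0$.*

*Proof.* (a) After multiplication by $\rho d$, the sum consists of $d$ independent copies of a centered Gaussian quadratic form $Q$ with variance $\|\lambda\|^2+O(\rho)$. At $\theta=z\rho/\|\lambda\|^2$ we have $\ln\mathbb Ee^{\theta Q}=\theta^2\|\lambda\|^2/2+O(\rho^3)$. Chernoff's bound gives the claim, since $\rho^3d\to0$.

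(b) The labels contribute a factor $2^{r-1}$. Each coordinate has covariance $\Sigma=I+\rho E$ across the examples, where $E$ has zeros on the diagonal and ones elsewhere. With $G$ the Gram matrix, the features contribute
$$-\tfrac d2\ln\det\Sigma-\tfrac12\operatorname{tr}\big((\Sigma^{-1}-I)G\big)$$
to $\ln\Lambda$. We have $\ln\det\Sigma=-\rho^2\binom r2+O(\rho^3)$ and $\Sigma^{-1}=I-\rho E+\rho^2E^2+O(\rho^3)$. By (a) and the chi-square tail bound, $G=dI+O(\rho d)$ w.h.p. The display then equals $\beta\ln n\sum_{i<j}(2g_{ij}-1)+o(1)$. Apply (a) once more. ∎

For $K\subseteq[n]$, let $\Xi$ be the matrix with columns $x_i/\sqrt d$, $i\in K$. Let $u_i$ be the orthonormal columns of $\Xi(\Xi^\top\Xi)^{-1/2}$. For $A\subseteq K$, put
$$u_A=\sum_{i\in A}u_i,\qquad\gamma_A=\mathcal N(tu_A,I_d).$$

**Lemma 6.** *Condition on all subpopulation indices. Suppose that $K$ contains at most $L=O(1)$ examples from each subpopulation, and let $C\subseteq K$ be those from the test subpopulation. Let $P$ be the law of $X$ given the examples in $K$. Except with probability $e^{-\Omega(n)}$, we have $dP/d\gamma_C=1+O(n^{-c})$ on a set $\mathcal G$ whose complement has negligible measure under both laws.*

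*Proof.* The matrix $\sqrt d\,\Xi$ is a standard Gaussian matrix multiplied by a matrix within $L\rho$ of the identity. The singular values of the Gaussian matrix lie in $\sqrt d\pm2\sqrt n$ with probability at least $1-2e^{-n/2}$ [13, Theorem II.13]. On this event, $\|u_i-x_i/\sqrt d\|=O(n^{-c})$ for all $i$.

With $\ell=|C|$, Gaussian conditioning gives $P=\mathcal N(v,(1-\omega)I_d)$, where
$$v=\frac{\rho\sum_{i\in C}x_i}{1+(\ell-1)\rho},\qquad\omega=\frac{\ell\rho^2}{1+(\ell-1)\rho}.$$
Hence $\|v-tu_C\|$ and $\omega\sqrt d$ are $O(n^{-c})$. Under either law, $\ln(dP/d\gamma_C)$ is therefore a quadratic polynomial in a Gaussian vector with $L^2$ norm $O(n^{-c})$. Such polynomials have exponential tails, so its absolute value exceeds $n^{-c/2}$ with negligible probability. ∎

### A.2 Hiding a subpopulation, and proof of Lemma 1

A *singleton* is a training example that is alone in its subpopulation. The expected number of singletons is at least $np_0$, and changing one index changes their number by at most 2. By McDiarmid's inequality, there are at least $np_0/2$ of them except with negligible probability.

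Fix $1\le\ell\le k$ and condition on $E_\ell$. Let $B$ be the set of training positions of the test subpopulation. Let $U$ be the union of $B$ and the positions of all singletons. Condition also on $U$ and on the partition of $[n]\setminus U$ into subpopulations. We may assume that $\nu=|U|\ge np_0/2=n^{1-o(1)}$.

By exchangeability, $B$ is now a uniform $\ell$-subset of $U$. The examples in $B$ share a subpopulation with the test example, and those in $U\setminus B$ are independent. The examples outside $U$ are independent of all of this. The next two lemmas refer to this conditional law. The first uses the truncated second moment method; see [14] for second moment arguments in clustering.

**Lemma 7.** *Let $W=(X,Y)$ if $\ell<k$, and $W=Y$ if $\ell=k$. The law of $(S,W)$ is within $O(n^{-c})$ in total variation of a law under which $Y$ is a uniform sign independent of everything else.*

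*Proof.* Let $\mathbb E_0$ refer to the law under which $W$ and all examples in $U$ are independent. For $A\subseteq U$, let $\Lambda^*(A)$ be the likelihood ratio for $W$ and the examples in $A$ to share a subpopulation. Integrating out the examples outside a subset $A'\subseteq A$ turns $\Lambda^*(A)$ into $\Lambda^*(A')$, and $\Lambda^*(\emptyset)=1$. The density of the true law is
$$Z=\binom\nu\ell^{-1}\sum_{|B'|=\ell}\Lambda^*(B').$$

Fix $\theta\in(k\beta/2,1)$. Call $B'$ *typical* if $\Lambda^*(A)\le n^{\theta|A|}$ for all $A\subseteq B'$. For $|A|=r\ge1$, the exponent in Lemma 5(b) is $\beta\binom{r+1}2$ when $\ell<k$, and $\beta\binom r2$ when $\ell=k$. In both cases it is at most $rk\beta/2$. So the true set $B$ is typical w.h.p.

Let $Z'$ be $Z$ restricted to typical sets. Then $\mathbb E_0Z'=1-O(n^{-c})$. For two sets with intersection $A$, the corresponding term of $\mathbb E_0Z'^2$ is at most
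$$\mathbb E_0\big[\Lambda^*(A)^2\,\mathbf 1\{\Lambda^*(A)\le n^{\theta|A|}\}\big]\le n^{\theta|A|}.$$
Two uniform $\ell$-sets meet in $r$ points with probability $O(\nu^{-r})$. Thus
$$\mathbb E_0Z'^2\le1+\sum_{r=1}^\ell O(\nu^{-r}n^{\theta r})=1+O(n^{-c}).$$
It follows that $\mathbb E_0|Z-1|\le\mathbb E_0(Z-Z')+\mathbb E_0|Z'-1|=O(n^{-c})$. ∎

*Proof of Lemma 1.* On $E_0$, the label $Y$ is independent of $(S,X)$. On $E_\ell$ with $1\le\ell<k$, Lemma 7 applies. Hence each $E_\ell$ with $\ell<k$ contributes $p_\ell/2\pm O(n^{-c})$ to the error of any $h$. For the square loss, first clip $f$ to $[-1,1]$, which cannot increase the loss. The same events then contribute at least $p_\ell/2-O(n^{-c})$. ∎

For Lemmas 2 and 3, it remains to show that $E_k$ contributes at least $p_k/2-O(n^{-c})$. Let $\ell=k$ and fix $\delta>0$. Put $w(A)=\Pr[A\subseteq B\mid S]$. Call a $k$-set *diffuse* if $w(\{i\})\le n^{-1+\delta}$ and $w(\{i,j\})\le n^{-m+\delta}$ for all its distinct elements $i,j$.

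**Lemma 8.** *The set $B$ is diffuse w.h.p. Moreover,*
$$\Pr[A\subseteq B,\ B\text{ diffuse}\mid S]\le\begin{cases}n^{-1+\delta}&\text{if }|A|\ge1,\\ n^{-m+\delta}&\text{if }|A|\ge2.\end{cases}\tag{3}$$

*Proof.* Inequality (3) follows from the definition. For the first claim, write $\Lambda(A)$ for the likelihood ratio of Lemma 5(b) on the examples in $A$. By Bayes' rule,
$$w(A)=Z_A/Z_\emptyset,\qquad Z_A=\binom\nu k^{-1}\sum_{B'\supseteq A,\ |B'|=k}\Lambda(B').$$
The variable $Z_\emptyset$ is the density of the true law of the examples in $U$ with respect to the independent law. Hence $\Pr[Z_\emptyset\le n^{-\delta/4}]\le n^{-\delta/4}$.

Given $B$ and its examples, $\Lambda(B')$ has mean $\Lambda(B\cap B')$. For $A\subseteq B$, the conditional mean of $Z_A$ is therefore
$$O\Big(\sum_{A\subseteq A'\subseteq B}\nu^{-|A'|}\Lambda(A')\Big).$$
By Lemma 5(b), w.h.p. each term with $|A'|=r$ is at most $n^{-m_r+\delta/4}$, where $m_r=r-\beta\binom r2$. This function of $r$ is concave, with $m_1=1<m=m_k$ and
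$$m_2-m_k=(k-2)\big((k+1)\beta/2-1\big)\ge0 .$$
So $m_r\ge1$ for $1\le r\le k$, and $m_r\ge m$ for $2\le r\le k$. Markov's inequality for $Z_A$ finishes the proof. ∎

In the next two subsections we keep this conditioning, define $u_i$ and $\gamma_A$ using $K=U$, and take $\delta=\min(\eta,1-\beta)/8$.

### A.3 Proof of Lemma 2

We show that each cell responds to few pairs of training examples, and that $B$ is unlikely to contain such a pair.

Put $G_a(v)=\int\chi_a(v+z)\,d\gamma(z)$ and $q_A(a)=G_a(tu_A)$. Each $q_A$ is a probability distribution on the cells. If $A$ and $A'$ differ in at most $k$ elements, Cauchy–Schwarz gives
$$q_A(a)^2\le e^{kt^2}q_{A'}(a)\le n^4q_{A'}(a).$$
Call a cell *large* if $q_\emptyset(a)\ge n^{-10}$. Since $M\le n^2$, the other cells have total $q_B$-mass at most $1/n$. A large cell has $q_{\{i\}}(a)\ge n^{-24}$ for every $i$.

**Step 1: each cell responds to few directions.** The vector $g=\nabla\ln G_a(v)$ is the mean of $z$ under the law $\chi_a(v+z)\,d\gamma(z)/G_a(v)$. Jensen's inequality and $\chi_a\le1$ give $e^{\|g\|^2}\le e^{\|g\|^2/2}/G_a(v)$. Thus $\|g\|^2\le2\ln(1/G_a(v))$, a form of the level-1 inequality [16].

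For a large cell $a$ and $|A|\le1$, define
$$D(a,A)=\{j\in U\setminus A:\ t\langle\nabla\ln G_a(tu_A),u_j\rangle>n^{-\delta}\}.$$
Bessel's inequality gives $|D(a,A)|=O(n^{2\delta}\ln^2n)\le n^{3\delta}$. A convolution of log-concave functions is log-concave [15], so $\ln G_a$ lies below its tangent planes. Consequently,
$$A\subseteq B\ \text{ and }\ B\cap D(a,A)=\emptyset\quad\Longrightarrow\quad q_B(a)\le e^{kn^{-\delta}}q_A(a).\tag{4}$$

**Step 2: $B$ avoids the exceptional pairs and points.** Mark the pair $\{i,j\}$ if $i\in D(a,\emptyset)$ and $j\in D(a,\{i\})$ for some large cell $a$. At most $Mn^{6\delta}$ pairs are marked.

Let $\xi_i$ be the sum of $\chi_a$ over the large cells with $i\in D(a,\emptyset)$. Then $0\le\xi_i\le1$ and $\sum_i\xi_i\le n^{3\delta}$. Mark the point $i$ if $\int\xi_i\,d\gamma>n^{-1+5\delta}$. At most $n^{1-2\delta}$ points are marked.

The marks are determined by $S$. By (3), the probability that $B$ is diffuse and contains a marked pair or point is at most $n^{-\eta+7\delta}+n^{-\delta}$. So w.h.p. $B$ contains neither.

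**Step 3: the cells do not detect such a $B$.** For $i\in B$, split space according to whether $\langle u_i,x\rangle\le(1+\delta)t$. This gives
$$\int\xi_i\,d\gamma_{\{i\}}\le e^{(1/2+\delta)t^2}n^{-1+5\delta}+\Phi(-\delta t)\le n^{\beta-1+7\delta}+n^{-\beta\delta^2}=O(n^{-c}).$$
Consider a large cell $a$. If $B\cap D(a,\emptyset)$ is empty, apply (4) with $A=\emptyset$. Otherwise choose $i$ in this intersection. Since $B$ contains no marked pair, (4) applies with $A=\{i\}$. Summing over the cells,
$$\sum_a\big(q_B(a)-q_\emptyset(a)\big)_+\le\frac1n+O(n^{-\delta})+2\sum_{i\in B}\int\xi_i\,d\gamma_{\{i\}}=O(n^{-c}).$$
Hence $\int h\,d\gamma_B=\int h\,d\gamma+O(n^{-c})$.

The label $Y$ is determined by $S$ and $B$. Lemmas 6 and 7 now give
$$\mathbb E[Yh(X)]=\mathbb E\Big[Y\int h\,d\gamma\Big]+O(n^{-c})=O(n^{-c}).$$
Thus $E_k$ contributes $p_k/2\pm O(n^{-c})$ to the error. ∎

### A.4 Proof of Lemma 3

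We write the test point as a sum of independent pieces. In each piece, the network lies close to a space of dimension about $M$. This dimension count is in the spirit of the partial derivative method [17]. Using many pieces makes the exponent sharp.

We may assume that $\|w_a\|=1$ and $\operatorname{sq}[f]\le1$.

**Step 1: the norm of $f$.** This step does not use the conditioning on $E_k$. Let $\hat p_0$ be the total frequency of the subpopulations absent from $S$. The event $E_0$ contributes $\frac12\mathbb E[\hat p_0(1+\|f\|^2)]$ to the loss, so $\mathbb E[\hat p_0\|f\|^2]\le2$.

The absences of two subpopulations are negatively correlated. Hence $\hat p_0$ has mean $p_0$ and variance at most $\sum_j\pi_j^2(1-\pi_j)^n\le1/n$. Chebyshev's and Markov's inequalities show that $\|f\|^2\le n^\delta$ w.h.p. We discard the other samples, which costs $O(n^{-c})$ in the lower bound of Step 5.

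**Step 2: splitting the test point.** Fix an integer $s\ge2$ so large that $b=\beta(1+2/s)(1+1/s)$ satisfies $b\le\beta+\delta$ and $kb/s<\delta$. Put $\tau=t\sqrt{s+1}/s$ and
$$\varphi(z)=\frac{e^{\tau z-\tau^2/2}\,\mathbf 1\{z\le(1+1/s)\tau\}}{\Phi(\tau/s)},\qquad\varphi_B(x)=\prod_{i\in B}\varphi(\langle u_i,x\rangle).$$
The function $\varphi$ has Gaussian mean 1 and is bounded by $\Gamma=2n^{b/s}$.

Let $Q$ be the law of $(Z_0+\dots+Z_s)/\sqrt{s+1}$, where the summands are independent, $Z_0\sim\gamma$, and $Z_1,\dots,Z_s$ have density $\varphi_B$ with respect to $\gamma$. Without the truncation, this law would be $\gamma_B$. The truncation conditions on an event of probability $\Phi(\tau/s)^{ks}=1-O(n^{-c})$. Therefore
$$Q\le(1+O(n^{-c}))\gamma_B,\qquad Q\le\Gamma^{ks}\gamma .\tag{5}$$

**Step 3: a space of small dimension.** Let $D=\lceil\ln^2n\rceil$. Let $f_D$ be the Hermite expansion of $f$ up to degree $D$, and put
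$$F(z_1,\dots,z_s)=\mathbb E\,f_D\Big(\frac{Z_0+z_1+\dots+z_s}{\sqrt{s+1}}\Big).$$
Averaging over $Z_0$ multiplies the norm of the degree-$r$ Hermite component by $(s/(s+1))^{r/2}$ [16, Chapter 11]. The components of degree above $D$ therefore contribute negligibly, and
$$\int f\,dQ=\langle F,\varphi_B^{\otimes s}\rangle+n^{-\omega(1)},\qquad\int f\,d\gamma=\langle F,1^{\otimes s}\rangle .$$
The function $F$ is symmetric and $\|F\|\le\|f\|$.

The Hermite expansion of $\sigma_a(\langle w_a,x\rangle)$ consists of polynomials in $\langle w_a,x\rangle$. Hence $F\in V^{\otimes s}$, where
$$V=\operatorname{span}\{\langle w_a,\cdot\rangle^r:\ a\le M,\ 0\le r\le D\},\qquad\dim V\le M(D+1).$$
Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto $V$. Define $T:L^2(\gamma)\to V^{\otimes(s-1)}$ by $Tg=\int F(z,\cdot)g(z)\,d\gamma(z)$. The squared Hilbert–Schmidt norms of $\Pi$ and $T$ are at most $M(D+1)$ and $n^\delta$, respectively. Both operators are determined by $S$.

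**Step 4: this space misses $B$.** For $A\subseteq U$, let $\psi_A(x)=\prod_{i\in A}(\varphi(\langle u_i,x\rangle)-1)$. These functions are orthogonal, $\|\psi_A\|^2\le\Gamma^{|A|}$, and $\varphi_B=\sum_{A\subseteq B}\psi_A$. For large $n$ we have $\Gamma^k(D+1)\le n^\delta$. By (3) and Bessel's inequality,
$$\mathbb E\Big[\mathbf 1_{B\text{ diffuse}}\sum_{A\subseteq B,\,|A|\ge2}\|\Pi\psi_A\|^2\ \Big|\ S\Big]\le n^{-m+\delta}\,\Gamma^kM(D+1)\le n^{-\eta+2\delta},$$
$$\mathbb E\Big[\mathbf 1_{B\text{ diffuse}}\sum_{\emptyset\ne A\subseteq B}\|T\psi_A\|^2\ \Big|\ S\Big]\le n^{-1+\delta}\,\Gamma^kn^\delta\le n^{-1+3\delta}.$$
So w.h.p. the two sums are at most $1$ and $n^{-1+4\delta}$. In that case
$$\|\Pi\varphi_B\|\le1+k\sqrt\Gamma+2^k=O(\sqrt\Gamma),\qquad\|T(\varphi_B-1)\|=O(n^{(-1+4\delta)/2}).$$
The first bound is the key point: seen from $V$, the $k$ examples are no stronger than one.

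Replace the $s$ factors $1$ by $\varphi_B$ one at a time. Since $F$ is symmetric and the range of $T$ lies in $V^{\otimes(s-1)}$,
$$\langle F,\varphi_B^{\otimes s}-1^{\otimes s}\rangle=\sum_{r=1}^s\big\langle T(\varphi_B-1),\ (\Pi\varphi_B)^{\otimes(r-1)}\otimes1^{\otimes(s-r)}\big\rangle .$$
The right side is $O(\Gamma^{s/2}n^{(-1+4\delta)/2})=O(n^{(\beta-1+5\delta)/2})$. Thus $\int f\,dQ=\int f\,d\gamma+O(n^{-c})$ w.h.p.

**Step 5: the loss.** Take $P$ and $\mathcal G$ from Lemma 6, and let $Q'$ be $Q$ conditioned on $\mathcal G$. By (5), $P\ge(1-O(n^{-c}))Q'$. Also by (5), both $Q(\mathcal G^c)$ and
$$\int_{\mathcal G^c}|f|\,dQ\le\Gamma^{ks/2}\|f\|\,Q(\mathcal G^c)^{1/2}$$
are negligible. Hence $\int f\,dQ'=\int f\,d\gamma+O(n^{-c})$.

Let $\bar f$ be $\int f\,d\gamma$ clipped to $[-1,1]$. Jensen's inequality and clipping give, w.h.p.,
$$\int(Y-f)^2\,dP\ge(1-O(n^{-c}))\Big(Y-\int f\,dQ'\Big)^2\ge(Y-\bar f)^2-O(n^{-c}).$$
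On the discarded events the loss is nonnegative and $(Y-\bar f)^2\le4$. Since $\bar f$ is determined by $S$, Lemma 7 gives $\mathbb E(Y-\bar f)^2\ge1-O(n^{-c})$. So $E_k$ contributes at least $p_k/2-O(n^{-c})$ to $\operatorname{sq}[f]$. ∎

### A.5 Proof of Lemma 4

Condition on all subpopulation indices. Fix an integer $L\ge32(2q+5)/\beta$, and let $\varepsilon>0$ be a sufficiently small constant.

**Step 1: thinning.** Call a set $A$ of $L+1$ indices *tight* if $\sum_{j\in A\setminus\{i\}}g_{ij}\ge3L/4$ for each $i\in A$. The algorithm scans $i=1,\dots,n$ and keeps $i$ unless it forms a tight set with $L$ indices already kept.

Let $K$ consist of the first $L$ examples of each subpopulation, or all of them if there are fewer. By induction, the algorithm keeps exactly $K$ if the following two conditions hold:

- each $i\notin K$ forms a tight set with the first $L$ examples of its subpopulation;
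- no subset of $K$ is tight.

By Lemma 5(a), the first condition fails with probability $O(n^{1-\beta L/16})$.

For the second, consider an $(L+1)$-subset of $K$. It meets some number $r\ge2$ of subpopulations, and there are $O(n^r)$ such subsets. At least $r-1$ of its parts have size at most $(L+1)/2$. Choose one index in each of $r-1$ such parts and add their tightness inequalities. The resulting sum must exceed its mean by $(r-1)L/4$, and its coefficients satisfy $\|\lambda\|^2\le2(r-1)L$. This has probability $O(n^{-\beta(r-1)L/32})$.

In total, thinning fails with probability $O(n^{-2q-3})$. The losses of our models are always $O(n^{2q+2})$. We may therefore analyze the algorithm as if it were given $K$. Define $u_i$ and $\gamma_A$ from $K$, and let $C\subseteq K$ be the examples from the test subpopulation.

**Step 2: cliques.** Join $i,j\in K$ if $y_i=y_j$ and $g_{ij}\ge1-\varepsilon$. Let $\mathcal C$ consist of the $q$-cliques $B$ for which no $i\in K\setminus B$ with $i<\max B$ is adjacent to all of $B$. Write $y_B$ for the common label of $B$.

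By Lemma 5(a), a $q$-set in which $N$ pairs cross between subpopulations is a clique with probability $O(n^{-\beta(1-\varepsilon)^2N})$. If the set meets $r$ subpopulations, then $N\ge(r-1)q/2$. The expected number of such cliques is
$$O\big(n^{1+(r-1)(1-\beta(1-\varepsilon)^2q/2)}\big).$$
For $2\le r\le q$, this is at most $n^{m+O(\varepsilon)}$ if $q=k$, and $O(n^{1-c})$ if $q=k+1$. At most $2^Ln$ cliques have $r=1$. So w.h.p. $|\mathcal C|\le n^{m+\eta/2}$ if $q=k$, and $|\mathcal C|\le(2^L+1)n$ if $q=k+1$. If this bound fails, the algorithm replaces $\mathcal C$ by the empty family. For the models below, this adds $O(n^{-c})$ to the loss.

Suppose that $|C|\ge q$, and let $B_0$ be the first $q$ elements of $C$. Then $C$ is a clique w.h.p. The probability that some index outside $C$ is adjacent to all of $B_0$ is $O(n^{1-\beta(1-\varepsilon)^2q})=O(n^{-c})$, since $\beta q>1$. Hence w.h.p. $B_0$ is the unique member of $\mathcal C$ contained in $C$.

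**Step 3: the other cliques stay silent.** Put $S_B(x)=\langle u_B,x\rangle$. Under $\gamma_C$ it has law $\mathcal N(t|B\cap C|,q)$. In particular, $S_{B_0}\ge(q-\varepsilon)t$ w.h.p. Define
$$\Delta=\sum_{B\in\mathcal C,\ B\not\subseteq C}\gamma_C\{S_B\ge(q-3\varepsilon)t\}.$$
We claim that, whatever the size of $C$,
$$\mathbb E\Delta=O(n^{-c}).\tag{6}$$

Suppose that $B\setminus C$ has $b\ge1$ elements from $r$ subpopulations. There are $O(n^r)$ such sets $B$. Each has at least $b(q-b)+(r-1)b/2$ crossing pairs, and its term in $\Delta$ is at most $n^{-\beta(b-3\varepsilon)^2/q}$. Since $\beta(q+1)>2$ and $\varepsilon$ is small, it suffices to check that
$$b(q-b)+\frac{(r-1)b}2+\frac{b^2}q\ge\frac{r(q+1)}2\qquad\text{for }1\le r\le b\le q .$$
Both sides are linear in $r$, so only the endpoints matter.

- At $r=1$, the left side is concave in $b$. Its values at $b=1$ and $b=q$ are $q-1+1/q$ and $q$.
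- At $r=b$, the left side divided by $b$ is linear in $b$. Its values at $b=1$ and $b=q$ are $q-1+1/q$ and $(q+1)/2$.

Finally, $q-1+1/q-(q+1)/2=(q-1)(q-2)/(2q)\ge0$. This proves (6).

In the remaining steps we use that, except with negligible probability,
$$\big|\|x_i\|^2-d\big|\le\frac d{10},\qquad|\langle x_i,x_j\rangle|\le\frac d{10},\qquad|\langle x_i,X\rangle|\le\frac d{10}\qquad\text{for all }i\ne j.\tag{7}$$

**Step 4: the MDA model.** For each $B\in\mathcal C$, take a component with score $S_B(x)\ln n$ and label $y_B$. For each $i\le n$, take a *spike* with score $(\langle x_i,x\rangle-d/2)\ln n$ and label $y_i$. By (7), at $x_i$ its own spike exceeds every other score by $\Omega(d)$. So the model interpolates.

If $|C|\ge q$, then Lemma 6, (6) and (7) show that w.h.p. the score of $B_0$ at $X$ exceeds every other score by $2\varepsilon t\ln n$. The max rule is then right. The posterior probability of the wrong label is negligible, because there are only polynomially many components.

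Each event $E_\ell$ with $\ell<q$ contributes $p_\ell/2+O(n^{-c})$ to the error. For $\ell<k$ this was shown in Appendix A.2. For $\ell=k$ and $q=k+1$ it was shown in Appendix A.3, which applies because the size is $O(n)$. Hence $\operatorname{err}[h]\le R_q+O(n^{-c})$.

**Step 5: the network.** Let $h_B=\Phi\big(t(S_B-(q-2\varepsilon)t)\big)$. For $A\subseteq B$, average $h_B$ over standard normal values of the coordinates $\langle u_i,x\rangle$, $i\in B\setminus A$. The result is again a single unit:
$$h_{B,A}=\Phi\bigg(\frac{t\,(S_A-(q-2\varepsilon)t)}{\sqrt{1+t^2|B\setminus A|}}\bigg).$$
We use the top term of the Hoeffding decomposition of $h_B$, and set
$$H_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}h_{B,A},\qquad f_0=\sum_{B\in\mathcal C}y_BH_B .$$
The network $f_0$ has $2^q|\mathcal C|$ units and satisfies $|f_0|=O(n^q)$.

The function $H_B$ depends only on the coordinates in $B$, and has standard Gaussian mean zero in each of them. Hence $H_B$ and $H_{B'}$ are orthogonal under $\gamma_C$ unless $B\setminus C=B'\setminus C$. At most $2^L$ sets share a value of $B\setminus C$. Moreover, by monotonicity,
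$$\int h_{B,A}^2\,d\gamma_C\le\int h_B\,d\gamma_{A\cap C}\le\gamma_C\{S_B\ge(q-3\varepsilon)t\}+\Phi(-\varepsilon t^2),$$
and the last term is negligible. Therefore
$$\int\Big(\sum_{B\in\mathcal C,\ B\not\subseteq C}y_BH_B\Big)^2d\gamma_C=O(\Delta)+n^{-\omega(1)}.$$

If $|C|\ge q$, Gaussian tail bounds show that $1-h_{B_0}$ and each $h_{B_0,A}$ with $A\ne B_0$ have mean $O(n^{-c})$ under $\gamma_C$. So $\int(H_{B_0}-1)^2d\gamma_C=O(n^{-c})$. When the uniqueness in Step 2 fails, the cliques inside $C$ still contribute a bounded function. Combining these facts with (6) and Lemma 6 gives
$$\mathbb E\big(f_0(X)-Y\,\mathbf 1\{|C|\ge q\}\big)^2=O(n^{-c}).$$
Thus $\operatorname{sq}[f_0]\le R_q+O(n^{-c})$.

Finally, put $f=f_0+\sum_{i\le n}c_i\,\Phi(\langle x_i,\cdot\rangle-d/2)$. If the training set satisfies (7), the matrix with entries $\Phi(\langle x_i,x_j\rangle-d/2)$ is negligibly far from the identity. The equations $f(x_i)=y_i$ then have a solution with $c_i=O(n^q)$. Otherwise set all $c_i=0$. By the last inequality in (7), the added units change the test loss negligibly. ∎
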